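# A Short Convergence Proof for Consensus-Based Primal-Dual Multi-Agent Reinforcement Learning by Block Averaging

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this work, we give a short, self-contained proof of the theorem of Cui, Jia, and Guan that the dual variables of their decentralized primal-dual actor-critic algorithm reach consensus and converge almost surely. Each sample path is cut into blocks on which the empirical transitions are almost balanced. The critic then contracts over every late block, however the policy moves, and this one estimate gives both boundedness and tracking. The dual step is settled by following the smallest and the largest local multiplier. No stochastic approximation theorem, stability criterion, or Poisson equation is used, and several of the original hypotheses are removed.**

***Index Terms*—Reinforcement learning, Consensus, Primal-dual, Almost sure convergence.**

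## I. Introduction

A constrained Markov decision process asks for a policy that minimizes one long-run cost while keeping another below a threshold [2]. In a multi-agent system both costs are spread over a network, so the agents must agree on a Lagrange multiplier that none of them can compute alone.

Cui, Jia, and Guan [1] address this problem with an algorithm that runs a critic, an actor, and a dual update on three time scales. Their main theorem [1, Theorem 2], with the consensus result [1, Theorem 1], says that the local multipliers converge almost surely (a.s.) to the stable set of a scalar ordinary differential equation (ODE).

Most of the work in that proof is imported. It uses two theorems on networked critics [3, Theorems 4.6 and 4.10], the Kushner–Clark lemma [4], and a theorem on projected stochastic approximation [5, Theorem 5.2.1]. Each time scale is analyzed with the slower variables held fixed. This needs justification, since the actor is known to be slow only when the critic is bounded, while the imported critic theorems concern a fixed policy.

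This article proves the theorem directly for the coupled iterates and makes three contributions. First, one lemma on blocks handles the Markov noise for both the critic and the actor. It bounds the critic before anything is known about the speed of the actor. Second, a monotonicity argument replaces the ODE method and the projection terms in the dual step. Third, we remove several hypotheses, including the continuity requirement in [1, Assumption 6].

Two hypotheses are worded loosely in [1], and we state them in the form that its proofs use: the conditions on the weights hold given the past, and asymptotic stability is global. Section VI shows that the theorem fails if either convention is abandoned.

## II. Literature Review

Primal-dual actor-critic methods for one agent are analyzed in [6], [7], and consensus-based critics in [3]. The closest works are [1] and [8]. The latter treats several constraints with doubly stochastic weights and also builds on [3]. We know of no earlier self-contained proof of the theorem in [1].

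For coupled recursions with Markov noise, a tracking theorem for linear iterations is given in [9], where slow variation of the parameter is a hypothesis. Stability of unprojected two-time-scale schemes is proved in [10] by rescaling. Projected schemes are treated in [11] through Poisson equations and the Skorokhod map, for polyhedral constraints and a bounded fast iterate. None of these results is used here.

Our ingredients have precedents. Mean-square contraction of the disagreement appears in [3], [12], and its separation from the network average in temporal-difference learning appears in [13]. Deterministic sample-path arguments appear in [14], blocks of diminishing length in [15], and occupation measures for controlled Markov noise in [16]. The positivity in (7) goes back to [17], and boundedness of on-policy learning under changing policies to [18]. Inequality (19) is the Bénilan–Brézis integral form of an evolution equation [19], and limits of shifted trajectories are standard [20]. The final crossing argument is classical in one dimension; see [21]. Our contribution is to combine these ideas through blocks chosen from the sample path, which makes the general theorems unnecessary.

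## III. Problem Formulation

There are $N$ agents, a finite state space $\mathcal S$, a finite joint action space $\mathcal A=\prod_i\mathcal A^i$, and a transition kernel $P$. Write $z=(s,a)\in\mathcal Z=\mathcal S\times\mathcal A$. Agent $i$ has a parameter $\theta^i$ in a compact convex set $\Theta^i$. For $\theta\in\Theta=\prod_i\Theta^i$, put
$$\pi_\theta(z)=\prod_i\pi^i_{\theta^i}(s,a^i),\qquad P_\theta(z,z')=P(s'|s,a)\,\pi_\theta(z').$$

**Assumption 1.** *(From Assumption 1 in [1]) Each $\pi^i_{\theta^i}(s,a^i)$ is positive and continuously differentiable on $\Theta^i$. Every $\pi_\theta$ induces an irreducible chain on $\mathcal S$.*

Call $(z,z')$ an *edge* if $P(s'|s,a)>0$. The edges form a strongly connected graph on $\mathcal Z$. By compactness, there is $p_0>0$ with $P_\theta\ge p_0$ on every edge, for all $\theta$.

Let $d_\theta$ be the stationary distribution of $P_\theta$, and let $m_\theta(z,z')=d_\theta(z)P_\theta(z,z')$. Both are Lipschitz in $\theta$. Indeed, $d_\theta^\top=\mathbf 1^\top(I-P_\theta+\mathbf 1\mathbf 1^\top)^{-1}$, and an everywhere invertible Lipschitz matrix function on a compact set has a Lipschitz matrix inverse.

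Agent $i$ receives the costs $c^i_{t+1}=c^i(z_t,z_{t+1})$ and $g^i_{t+1}=g^i(z_t,z_{t+1})$. This includes the state-action costs of [1]. A bar over a local quantity denotes its average over the agents, and $m[F]=\sum_{z,z'}m(z,z')F(z,z')$. For a threshold $\bar G$, the problem is
$$\min_{\theta\in\Theta}\ J(\theta)=m_\theta[\bar c]\qquad\text{s.t.}\qquad G(\theta)=m_\theta[\bar g]\le\bar G. \tag{1}$$

## IV. Main Results

This section describes the algorithm and the statement to be proved.

### A. Preliminaries

The agents communicate through random $N\times N$ matrices $W_t$. Let $\mathcal F_t$ be generated by $z_0,\dots,z_t$ and $W_0,\dots,W_{t-1}$. Initial parameters are deterministic; otherwise, condition on them. Samples are drawn with the current policy, so
$$\mathbb P(z_{t+1}=z'\mid\mathcal F_t)=P_{\theta_t}(z_t,z'). \tag{2}$$
Let $\Pi=I-\mathbf 1\mathbf 1^\top/N$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm.

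**Assumption 2.** *(From Assumption 3 in [1]) The matrices $W_t$ are nonnegative and, for some $\rho<1$,*
$$W_t\mathbf 1=\mathbf 1,\qquad \mathbf 1^\top\mathbb E[W_t|\mathcal F_t]=\mathbf 1^\top,\qquad \big\|\mathbb E[W_t^\top\Pi W_t|\mathcal F_t]\big\|\le\rho .$$
*Given $\mathcal F_t$, the matrix $W_t$ is independent of each cost $c^i_{t+1}$, $g^i_{t+1}$.*

**Assumption 3.** *(Assumption 4 in [1]) The features $\phi:\mathcal Z\to\mathbb R^K$ are such that $u^\top\phi$ is a nonconstant function for every $u\ne0$.*

**Assumption 4.** *(From Assumption 5 in [1]) Each of the positive deterministic sequences $\alpha_t,\beta_t,\gamma_t$ is square summable and has infinite sum. Moreover, $\beta_t/\alpha_t\to0$, $\gamma_t/\beta_t\to0$, $\alpha_{t+1}/\alpha_t\to1$, and $\beta_{t+1}/\beta_t\to1$.*

### B. The decentralized algorithm

Algorithm 2 of [1] has five critic variables. With linear action-value functions, each takes a local step of the form
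$$\tilde x^i_t=x^i_t+\alpha_t(b^i_t-B_tx^i_t),\qquad B_t=B(z_t,z_{t+1}), \tag{3}$$
with the data in Table I. The last column is used in (8).

TABLE I: The critic variables.

| $x$ | $B(z,z')$ | $b^i_t$ | $b_\theta(z,z')$ |
|---|---|---|---|
| $\mu$ | $1$ | $c^i_{t+1}$ | $\bar c$ |
| $\nu$, $v$ | $1$ | $g^i_{t+1}$ | $\bar g$ |
| $\omega$ | $\phi(z)(\phi(z)-\phi(z'))^\top$ | $(c^i_{t+1}-\mu^i_t)\phi(z_t)$ | $(\bar c-J(\theta))\phi(z)$ |
| $\psi$ | $\phi(z)(\phi(z)-\phi(z'))^\top$ | $(g^i_{t+1}-\nu^i_t)\phi(z_t)$ | $(\bar g-G(\theta))\phi(z)$ |

The variables $\mu,\nu$ are private, with $x^i_{t+1}=\tilde x^i_t$. The variables $v,\omega,\psi$ are shared, with
$$x^i_{t+1}=\sum_jW_t(i,j)\,\tilde x^j_t. \tag{4}$$
Let $\Lambda=[0,\lambda_{\max}]$, and let $\Gamma_D$ be the Euclidean projection onto $D$. Starting from $\theta_0\in\Theta$ and $\lambda^i_0\in\Lambda$, the actor and dual steps are
$$\theta^i_{t+1}=\Gamma_{\Theta^i}\big[\theta^i_t-\beta_t(\omega^i_t+\lambda^i_t\psi^i_t)^\top\phi(z_t)\,\nabla_{\theta^i}\ln\pi_{\theta_t}(z_t)\big], \tag{5}$$
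$$\lambda^i_{t+1}=\sum_jW_t(i,j)\,\Gamma_\Lambda\big[\lambda^j_t+\gamma_t(v^j_t-\bar G)\big]. \tag{6}$$
In (5) the constraint critic has the parameter $\psi$, as in the proof of [1, Lemma 3].

Once $\alpha_t\le1$, the updates of $\mu,\nu,v$ are convex combinations of earlier values and costs. Hence these three variables, and all the $b^i_t$, are bounded by a deterministic constant.

### C. The limiting equations

Call a probability vector $m$ on $\mathcal Z\times\mathcal Z$ a *positive circulation* if its two marginals agree and it is positive on every edge. Each $m_\theta$ is one. For any positive circulation $m$, the matrix $B$ in the last two rows of Table I satisfies
$$u^\top m[B]\,u=\tfrac12\,m\big[(u^\top\phi(z)-u^\top\phi(z'))^2\big]>0\qquad(u\neq0). \tag{7}$$
The equality holds because the marginals agree. The inequality holds because the nonconstant function $u^\top\phi$ changes across some edge. For $B=1$, positivity is trivial.

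Each row of Table I therefore defines a Lipschitz function
$$x_\theta=m_\theta[B]^{-1}m_\theta[b_\theta]. \tag{8}$$
Here $\mu_\theta=J(\theta)$ and $\nu_\theta=v_\theta=G(\theta)$, while $\omega_\theta,\psi_\theta$ are the temporal-difference fixed points of [1, (18)–(19)]. Define the continuous functions
$$H_\lambda(\theta,z)=-(\omega_\theta+\lambda\psi_\theta)^\top\phi(z)\,\nabla_\theta\ln\pi_\theta(z),\qquad h_\lambda(\theta)=\sum_zd_\theta(z)H_\lambda(\theta,z). \tag{9}$$
With $\hat\Gamma_D(x,h)=\lim_{\varepsilon\downarrow0}(\Gamma_D[x+\varepsilon h]-x)/\varepsilon$, the actor ODE is
$$\dot\theta=\hat\Gamma_\Theta(\theta,h_\lambda(\theta)). \tag{10}$$
Solutions are absolutely continuous curves that satisfy the equation almost everywhere. We do not assume that they are unique.

**Assumption 5.** *(From Assumption 6 in [1]) For each $\lambda\in\Lambda$, ODE (10) has a Lyapunov stable point $\theta_\lambda$ to which all its solutions converge.*

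The dual ODE is
$$\dot\lambda=\hat\Gamma_\Lambda(\lambda,f(\lambda)),\qquad f(\lambda)=G(\theta_\lambda)-\bar G. \tag{11}$$
The result of [1] is that the $\lambda^i_t$ reach consensus and that $\bar\lambda_t$ converges a.s. to the compact asymptotically stable equilibrium set $\Lambda^*$ of (11), which is assumed to exist. Theorems 1 and 2 below contain this result.

## V. Theoretical Analysis

Assumptions 1–4 hold throughout. Assumption 5 is first used in Lemma 5. The symbols $O(\cdot)$ and $o(\cdot)$ refer to a fixed sample path, and their constants may depend on it.

### A. Consensus

One estimate covers all the variables that the agents exchange.

**Lemma 1.** *Let $X_t\in\mathbb R^{N\times k}$ be adapted, with $X_0$ deterministic and $X_{t+1}=W_t(X_t+\eta_tY_t)$, where $\eta$ is $\alpha$ or $\gamma$. Suppose that $\|\Pi Y_t\|_F\le C(1+\|\Pi X_t\|_F)$ for a deterministic $C$. Then $\sum_t\mathbb E\|\Pi X_t\|_F^2<\infty$, and hence $\Pi X_t\to0$ a.s.*

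*Proof.* Let $e_t=(\mathbb E\|\Pi X_t\|_F^2)^{1/2}$. Since $\Pi W_t=\Pi W_t\Pi$ and $\|W_t\|\le\sqrt N$, Assumption 2 and Minkowski's inequality give
$$e_{t+1}\le\sqrt\rho\,e_t+C'\eta_t(1+e_t),\qquad C'=C\sqrt N.$$
Fix $q\in(\sqrt\rho,1)$. For large $t$ we have $e_{t+1}\le qe_t+C'\eta_t$, so by convexity $e_{t+1}^2\le qe_t^2+C'^2\eta_t^2/(1-q)$. Summing over $t$ proves the claim. □

**Theorem 1.** *Almost surely, $\lambda^i_t-\bar\lambda_t\to0$ for every $i$.*

*Proof.* The projected step in (6) moves $\lambda^j_t$ by at most $\gamma_t|v^j_t-\bar G|\le C\gamma_t$. Apply Lemma 1. □

The same lemma reduces each critic to a single recursion.

**Lemma 2.** *For each critic variable $x$ there is a.s. a sequence $y_t$ such that $\bar x_t-y_t\to0$ and*
$$y_{t+1}=y_t+\alpha_t(\bar b_t-B_ty_t)+o(\alpha_t). \tag{12}$$
*If $x$ is shared, then also $x^i_t-y_t\to0$ for every $i$.*

*Proof.* For a private variable take $y_t=\bar x_t$. For a shared one, all agents have the same bounded matrix $B_t$. The direction in (3) thus differs from its average by $b^i_t-\bar b_t-B_t(x^i_t-\bar x_t)$, and Lemma 1 applies.

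Put $w^j_t=(\sum_iW_t(i,j)-1)/N$. Then $|w^j_t|\le1$, $\sum_jw^j_t=0$, and $\mathbb E[w^j_t|\mathcal F_t]=0$. Averaging (4) gives
$$\bar x_{t+1}=\bar x_t+\alpha_t(\bar b_t-B_t\bar x_t)+\xi_t-\alpha_tB_t\sum_jw^j_t(x^j_t-\bar x_t),$$
where $\xi_t=\sum_jw^j_t(x^j_t-\bar x_t+\alpha_tb^j_t)$. By Lemma 1, the last term of the display is $o(\alpha_t)$ and $\sum_t\mathbb E\|\xi_t\|^2<\infty$. By Assumption 2, the $\xi_t$ are martingale differences. So $\sum_t\xi_t$ converges a.s., and $y_t=\bar x_t+\sum_{k\ge t}\xi_k$ has the stated properties. □

### B. Block averaging

Let $\eta$ be $\alpha$ or $\beta$, and let $\chi_t(z)$ be the indicator of $\{z_t=z\}$. For a partition of time into blocks $I_n=\{t_n,\dots,t_{n+1}-1\}$, define
$$\tau_n=\sum_{t\in I_n}\eta_t,\qquad m_n(z,z')=\frac1{\tau_n}\sum_{t\in I_n}\eta_t\,\chi_t(z)\chi_{t+1}(z'). \tag{13}$$

**Lemma 3.** *Almost surely, there is a partition with $\tau_n\to0$ such that:*

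*(i) every limit point of $m_n$ is a positive circulation;*

*(ii) if $\theta_{t+1}-\theta_t=O(\eta_t)$, then $m_n-m_{\theta_{t_n}}\to0$.*

*Proof.* Let $\zeta_t$ be the vector that lists, for all $z,z'$, the numbers
$$\eta_{t+1}\chi_{t+1}(z)-\eta_t\chi_t(z)\qquad\text{and}\qquad\eta_t\chi_t(z)\big(\chi_{t+1}(z')-P_{\theta_t}(z,z')\big).$$
Those of the first kind telescope. Those of the second kind are, by (2), martingale differences bounded by $\eta_t$. Hence $\sum_t\zeta_t$ converges a.s., and $\epsilon_t=\sup_{u\ge t}\|\sum_{k=t}^u\zeta_k\|\to0$.

Start at $t_0=0$, and end each nonempty block as soon as $\tau_n\ge\sqrt{\epsilon_{t_n}}$. Then $\tau_n\to0$ and $\|\sum_{t\in I_n}\zeta_t\|\le\tau_n^2$. Divide this bound by $\tau_n$. Since $\eta_{t+1}-\eta_t=o(\eta_t)$, the coordinates of the first kind show that the two marginals of $m_n$ differ by $o(1)$. Those of the second kind give
$$m_n(z,z')=\frac1{\tau_n}\sum_{t\in I_n}\eta_t\chi_t(z)P_{\theta_t}(z,z')+o(1). \tag{14}$$

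A limit point $m$ therefore has a common marginal $d$, and $m(z,z')\ge p_0d(z)$ on every edge. Since $d(z')\ge m(z,z')$, positivity of $d$ spreads along edges to all of $\mathcal Z$. This proves (i).

For (ii), take any subsequence along which $m_n\to m$ and $\theta_{t_n}\to\theta$. The parameter moves by $O(\tau_n)$ on $I_n$, so (14) gives $m(z,z')=d(z)P_\theta(z,z')$. Thus $d$ is stationary for $P_\theta$, and $m=m_\theta$. Compactness and the continuity of $m_\theta$ finish the proof. □

Part (i) requires nothing of the motion of the policy. From here on the argument is deterministic. We fix a path on which Theorem 1, Lemma 2, and Lemma 3 for both step sizes hold.

### C. Convergence of the critic and the actor

**Lemma 4.** *For every $i$, we have $v^i_t-G(\theta_t)\to0$, $\omega^i_t-\omega_{\theta_t}\to0$, and $\psi^i_t-\psi_{\theta_t}\to0$.*

*Proof.* Use the blocks for $\eta=\alpha$. Within $I_n$, any product of consecutive factors $I-\alpha_tB_t$ equals $I+O(\tau_n)$. Iterating (12) therefore gives $\|y_t-y_{t_n}\|=O(\tau_n)(1+\|y_{t_n}\|)$ on $I_n$, and
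$$y_{t_{n+1}}=M_ny_{t_n}+\sum_{t\in I_n}\alpha_t\bar b_t+o(\tau_n),\qquad M_n=I-\tau_nm_n[B]+O(\tau_n^2). \tag{15}$$
By Lemma 3(i), (7), and compactness, there is $\kappa>0$ with $u^\top m_n[B]u\ge2\kappa\|u\|^2$ for all $u$ and all large $n$. Expanding $\|M_nu\|^2$ shows that $\|M_n\|\le1-\kappa\tau_n$ eventually. Consequently, for any vector sequences $e_n$ and $r_n$,
$$e_{n+1}=M_ne_n+\tau_nr_n\quad\Longrightarrow\quad\limsup\|e_n\|\le\kappa^{-1}\limsup\|r_n\|. \tag{16}$$
Indeed, if $R$ exceeds the right side, then $(\|e_n\|-R)^+$ eventually shrinks by the factor $1-\kappa\tau_n$ at each step, and $\sum_n\tau_n=\infty$.

*Boundedness.* Apply (16) to (15). All five sequences $y_t$ are bounded, and hence so are $\omega^i_t$ and $\psi^i_t$. Since $\nabla\ln\pi_\theta$ is bounded, (5) gives
$$\theta_{t+1}-\theta_t=O(\beta_t)=o(\alpha_t). \tag{17}$$
So $\theta_t$ moves by $o(\tau_n)$ between $t_n$ and $t_{n+1}$, and Lemma 3(ii) applies.

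*Tracking.* Suppose that $\bar b_t=b_{\theta_t}(z_t,z_{t+1})+o(1)$. Put $e_n=y_{t_n}-x_{\theta_{t_n}}$, and abbreviate $\theta=\theta_{t_n}$. Since $x_\theta$ and $b_\theta$ are Lipschitz in $\theta$, (15) becomes
$$e_{n+1}=M_ne_n+\tau_n\,m_n[b_\theta-Bx_\theta]+o(\tau_n).$$
By (8), $m_\theta[b_\theta-Bx_\theta]=0$, so the middle term is $o(\tau_n)$ by Lemma 3(ii). Now (16) gives $e_n\to0$, and thus $y_t-x_{\theta_t}\to0$.

The supposition holds exactly for $\mu,\nu,v$. This gives $\bar\mu_t-J(\theta_t)\to0$ and $\bar\nu_t-G(\theta_t)\to0$, so it holds for $\omega,\psi$ as well. Lemma 2 transfers the limits to each agent. □

Let $\lambda^-_t=\min_i\lambda^i_t$ and $\lambda^+_t=\max_i\lambda^i_t$. The map $\Gamma_\Lambda$ is nondecreasing, and $W_t$ forms convex combinations. Hence (6) gives
$$\begin{aligned}\lambda^-_{t+1}&\ge\Gamma_\Lambda\big[\lambda^-_t+\gamma_t(\min_iv^i_t-\bar G)\big]\ge\lambda^-_t-C\gamma_t,\\ \lambda^+_{t+1}&\le\Gamma_\Lambda\big[\lambda^+_t+\gamma_t(\max_iv^i_t-\bar G)\big]\le\lambda^+_t+C\gamma_t.\end{aligned} \tag{18}$$

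**Lemma 5.** *Under Assumption 5, every limit point of $(\theta_t,\bar\lambda_t)$ has the form $(\theta_\lambda,\lambda)$.*

*Proof.* Let $(\theta_{u_k},\bar\lambda_{u_k})\to(\theta,\lambda)$ with $u_k\to\infty$. Put $T_t=\sum_{j<t}\beta_j$. Let $\hat\theta:\mathbb R\to\Theta$ interpolate the points $(T_t,\theta_t)$ linearly and equal $\theta_0$ at negative times. It is Lipschitz by (17). By the Arzelà–Ascoli theorem, we may assume that $\hat\theta(T_{u_k}+\cdot)$ converges locally uniformly to a Lipschitz curve $\vartheta:\mathbb R\to\Theta$ with $\vartheta(0)=\theta$.

Fix $R>0$ and consider the window of times $t$ with $|T_t-T_{u_k}|\le R$. As $k\to\infty$, the sum of $\gamma_t$ over the window tends to zero. By Theorem 1, so does $\lambda^+_t-\lambda^-_t$ at its first time. As the window contains $u_k$, (18) shows that all $\lambda^i_t$ tend to $\lambda$ uniformly on it.

Let $q\in\Theta$. Projection onto $\Theta$ does not increase the distance to $q$. So (5) and Lemma 4 give, uniformly on the window,
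$$\|\theta_{t+1}-q\|^2-\|\theta_t-q\|^2\le2\beta_t\langle H_\lambda(\theta_t,z_t),\theta_t-q\rangle+o(\beta_t).$$
Use the blocks for $\eta=\beta$, and sum over a block inside the window. Since $\theta_t$ moves by $O(\tau_n)$ on it, uniform continuity and Lemma 3(ii) give
$$\|\theta_{t_{n+1}}-q\|^2-\|\theta_{t_n}-q\|^2\le2\tau_n\langle h_\lambda(\theta_{t_n}),\theta_{t_n}-q\rangle+o(\tau_n).$$
For $-R<r_1<r_2<R$, add these inequalities over the blocks with $[T_{t_n},T_{t_{n+1}}]\subset T_{u_k}+[r_1,r_2]$. The left side telescopes, and the right side is a Riemann sum with vanishing mesh. In the limit,
$$\|\vartheta(r_2)-q\|^2-\|\vartheta(r_1)-q\|^2\le2\int_{r_1}^{r_2}\langle h_\lambda(\vartheta(r)),\vartheta(r)-q\rangle\,dr. \tag{19}$$
As $R$ is arbitrary, this holds for all $r_1<r_2$ and $q\in\Theta$. Lemma 6 in the Appendix gives $\vartheta\equiv\theta_\lambda$, so $\theta=\theta_\lambda$. □

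### D. Convergence of the dual variables

**Theorem 2.** *Under Assumptions 1–5, almost surely every limit point of $(\theta_t,\bar\lambda_t)$ has the form $(\theta_\lambda,\lambda)$, where $\lambda$ is an equilibrium of (11).*

*In particular, let $\Lambda^*$ be a compact set that contains all equilibria of (11), or that attracts all its solutions. Then $\bar\lambda_t$ and every $\lambda^i_t$ converge a.s. to $\Lambda^*$.*

*Proof.* Let $\lambda$ be a limit point of $\bar\lambda_t$, and hence of $\lambda^-_t$ and $\lambda^+_t$. If it is not an equilibrium, then either $f(\lambda)>0$ and $\lambda<\lambda_{\max}$, or $f(\lambda)<0$ and $\lambda>0$.

Consider the first case. There is $\delta>0$ with $\lambda+3\delta\le\lambda_{\max}$ such that, for all large $t$,
$$|\lambda^-_t-\lambda|\le2\delta\quad\Longrightarrow\quad\min_iv^i_t-\bar G\ge f(\lambda)/2. \tag{20}$$
Otherwise the inequality on the right would fail along times $u_k\to\infty$ with $\lambda^-_{u_k}\to\lambda$. But Theorem 1, Lemma 5, and compactness give $\theta_{u_k}\to\theta_\lambda$ along such times, and then $v^i_{u_k}-\bar G\to f(\lambda)$ by Lemma 4.

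By (18) and (20), at large times $\lambda^-_t$ rises by at least $\gamma_tf(\lambda)/2$ whenever it lies in $[\lambda-2\delta,\lambda+2\delta]$. It visits this interval infinitely often and $\sum_t\gamma_t=\infty$, so it exceeds $\lambda+2\delta$ at arbitrarily late times.

After a sufficiently late such time it never falls below $\lambda+\delta$. A step from $[\lambda+\delta,\lambda+2\delta]$ goes up, and a step from above $\lambda+2\delta$ loses at most $C\gamma_t\le\delta$. This contradicts the choice of $\lambda$. The second case is the mirror image, with $\lambda^+_t$ and the second line of (18). With Lemma 5, the first assertion follows.

An equilibrium is a constant solution, so it belongs to every closed set that attracts all solutions. Thus all limit points of the bounded sequence $\bar\lambda_t$ lie in $\Lambda^*$, and its distance to $\Lambda^*$ tends to zero. Theorem 1 gives the same for each $\lambda^i_t$. □

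### E. Discussions on the proof

Beyond elementary facts on finite chains and projections, the proof uses three textbook results. They are the convergence of $L^2$-bounded martingales, the Arzelà–Ascoli theorem, and the almost everywhere differentiability of Lipschitz curves.

Several hypotheses of [1] were not needed: aperiodicity, the lower bound on the positive weights, the condition $\gamma_{t+1}/\gamma_t\to1$, and the continuity of $\lambda\mapsto G(\theta_\lambda)$. The first assertion of Theorem 2 also needs no stability hypothesis on (11). It shows directly that a limit point is feasible when $\lambda<\lambda_{\max}$, and that $\lambda=0$ when the constraint is slack.

**Remark 1.** *Like the theorem in [1], Theorem 2 concerns one constraint. Its proof uses the order of the real line, and we make no claim for vector multipliers.*

## VI. Examples

Two examples justify the conventions stated in the Introduction. Both have one state, local actions in $\{0,1\}$, and $\lambda_{\max}>0$.

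### A. Case 1

The Kushner–Clark lemma is applied in [1] from arbitrary initial points, which requires global attraction. If asymptotic stability is read locally, the theorem itself fails.

Take $N=1$, $\Theta=[0,1]$, $\pi_\theta(1)=(2-\theta^2)/3$, $c=g=\phi=a$, and $\bar G=1/2$. Then $\omega_\theta=\psi_\theta=1$ and $h_\lambda(\theta)=2(1+\lambda)\theta/3$. The only locally asymptotically stable point of (10) is $\theta_\lambda=1$, so $f\equiv-1/6$ and $\Lambda^*=\{0\}$.

However, $\nabla\ln\pi_\theta$ vanishes at $\theta=0$, and an actor started there never moves. Lemma 4 gives $v_t\to2/3$, so $\lambda_t\to\lambda_{\max}\notin\Lambda^*$.

### B. Case 2

The conditions on $W_t$ are written with plain expectations in [1], but its inequality (30) uses the spectral bound conditionally, with a single $\rho$. Unconditional bounds do not suffice.

Take $N=2$, a one-point set $\Theta$ with uniform policies, $\phi=a^1$, $c^i\equiv0$, $g^1\equiv\bar G+1$, and $g^2\equiv\bar G-2$. Then $f\equiv-1/2$ and $\Lambda^*=\{0\}$. Let one fair coin decide whether $W_t=I$ for all $t$ or $W_t=\mathbf 1\mathbf 1^\top/2$ for all $t$.

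These matrices are doubly stochastic, and $\|\mathbb E[W_t^\top\Pi W_t]\|=1/2$. On the first outcome, $\lambda^1_t\to\lambda_{\max}$ and $\lambda^2_t\to0$, so both consensus and convergence to $\Lambda^*$ fail.

## VII. Conclusion

In this article, we prove the convergence theorem of [1] for the fully coupled algorithm and under fewer hypotheses. After one consensus estimate and one choice of blocks, the analysis is deterministic. The critic contracts over each late block, the limit curves of the actor are constant, and the multipliers cannot keep returning to a point that is not an equilibrium.

## Appendix

**Lemma 6.** *Under Assumption 5, let $\vartheta:\mathbb R\to\Theta$ be Lipschitz and satisfy (19) for all $r_1<r_2$ and $q\in\Theta$. Then $\vartheta\equiv\theta_\lambda$.*

*Proof.* We first show that $\vartheta$ solves (10). At a point $r$ of differentiability, put $x=\vartheta(r)$, $h=h_\lambda(x)$, and $w=h-\dot\vartheta(r)$. Differentiating (19) gives $\langle w,q-x\rangle\le0$ for all $q\in\Theta$. So $\langle w,\vartheta(\cdot)\rangle$ is maximal at $r$, and $\langle w,\dot\vartheta(r)\rangle=0$.

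For $\varepsilon\downarrow0$, let $p=\Gamma_\Theta[x+\varepsilon h]$ and $q=\vartheta(r+\varepsilon)$. Both equal $x+O(\varepsilon)$, and $x+\varepsilon h-q=\varepsilon w+o(\varepsilon)$. The projection inequality $\langle x+\varepsilon h-p,q-p\rangle\le0$ yields
$$\|p-q\|^2\le\langle x+\varepsilon h-q,\,p-q\rangle=\varepsilon\langle w,p-x\rangle-\varepsilon\langle w,q-x\rangle+o(\varepsilon^2).$$
The first term on the right is nonpositive, and the second is $o(\varepsilon^2)$. Hence $(p-x)/\varepsilon\to\dot\vartheta(r)$, which is (10).

Now suppose that $\vartheta(r_0)\ne\theta_\lambda$. By Lyapunov stability, there is $\delta>0$ with $\|\vartheta(r)-\theta_\lambda\|\ge\delta$ for all $r\le r_0$. A subsequence of the shifts $\vartheta(\cdot-k)$, $k\to\infty$, converges locally uniformly. Its limit is Lipschitz and satisfies (19), so it solves (10). Yet it stays at distance at least $\delta$ from $\theta_\lambda$ at all times, contrary to Assumption 5. □
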